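\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ii}{\mathcal{I}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A short convergence proof for the approximation of nonnegative systems by moving averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Finesso and Spreij that their multiplicative algorithm converges to a best moving average approximation, in I-divergence, of nonnegative input/output data. The logarithmic part of the criterion is concave in the parameters and convex in their logarithms. Comparing the two tangent bounds at a single point gives, in one line, a known inequality between successive divergences. Applied at the best point in the closure of the trajectory, this inequality yields convergence. The proof uses no lifting, Pythagorean identities, Kuhn-Tucker conditions or descent property. It covers all nonnegative data, including those with boundary or multiple minimizers.

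\medskip\noindent
{\small\textsl{AMS subject classification:} 94A17, 93B30, 90C25, 65K05}
\end{abstract}

\section{Introduction}

In this paper we give a short, self-contained proof of the convergence theorem of Finesso and Spreij \cite[Theorem~3.4]{fs2018}. They fit a nonnegative moving average of fixed order to input/output data by a multiplicative recursion, and the theorem states that the iterates converge to a minimizer of the I-divergence. For the proof they refer to the method of \cite{fs2015}, which lifts the problem to a larger space, solves two partial minimizations there, and ends by checking the Kuhn-Tucker conditions at the limit. The statistical propositions of \cite{fs2018} are separate results and are not treated here.

The recursion is an instance of the Richardson-Lucy, or EM, iteration, whose convergence theory goes back to \cite{cover1984}, \cite{ct1984} and \cite{vardi1985}; see also the shorter treatment in \cite{iusem1992}. The simplest proofs that we know are those of Byrne and Lee \cite[Section~11.2]{byrnelee} and of Zhao \cite[Section~2]{zhao}. Both show that the divergence from a suitable reference point to the iterates decreases, and we keep this classical strategy.

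Byrne and Lee, following \cite{ct1984}, introduce two families of lifted arrays. From two Pythagorean identities and a contraction inequality for the divergence they derive an inequality, their (11.6), that holds for an arbitrary comparison point. They apply it at a cluster point, after showing that the criterion decreases along the iterates. Zhao needs no lifting, but obtains the inequality only at minimizers, because the weights in his use of Jensen's inequality come from the Kuhn-Tucker conditions. He therefore proves convergence of the values first, and then that of the iterates. (He also uses the descent property and Pinsker's inequality, but these are easily avoided.)

Our Lemma~\ref{lemma:key} is the inequality of Byrne and Lee with one term dropped, so its statement is not new. We contribute two shortcuts, which we have not seen elsewhere. The first is the one-line derivation \eqref{eq:line}, which takes place in the original variables and needs neither the lifted identities nor optimality conditions. The second is to apply the lemma at a minimizer of the criterion \emph{over the closure of the trajectory}. Convergence then follows before anything is known about descent, fixed points or the optimal value.

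The two convexity properties behind \eqref{eq:line} are well known. Doyle and Reeds \cite{doylereeds} point out both, and use convexity in the logarithms to explain the descent property. Chu and Li \cite{chuli} use second order conditions of this kind to obtain rates for the values, through conjugate functions and mirror descent. Comparing two tangent bounds at a third point is familiar from the theory of convex functions with Lipschitz gradient, cf.\ \cite[Theorem~2.1.5]{nesterov}.

Section~\ref{section:problem} contains the problem and the two tangent bounds. In Section~\ref{section:algorithm} we recall the algorithm and prove the theorem.

\section{Problem statement and preliminary results}\label{section:problem}

Let $0\le q\le N$ and $m\ge1$. The inputs $U_{ij}$ and the outputs $Y_{ij}$, for $0\le i\le N$ and $1\le j\le m$, are nonnegative numbers, and we put $U_{ij}=0$ for $i<0$. The moving average with impulse response $h\in\ch:=\rr_+^{q+1}$ has output
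\[
(T(h)U)_{ij}=\sum_{k=0}^q h_kU_{i-k,j}.
\]
The I-divergence between two nonnegative arrays of the same shape is
\[
\ii(w\|x)=\sum_k\Big(w_k\log\frac{w_k}{x_k}-w_k+x_k\Big),
\]
where, as in \cite{fs2018}, $0/0=0$, $0\log0=0$ and $p/0=\infty$ for $p>0$. As a function of $x_k$, the $k$-th summand is continuous, vanishes at $w_k$, decreases strictly to the left of $w_k$ and increases strictly to the right. Hence $\ii\ge0$ and, for fixed $w$,
\begin{equation}\label{eq:top}
\ii(w\|x^n)\to0\quad\Longleftrightarrow\quad x^n\to w.
\end{equation}

\begin{problem}\label{problem:min}
Minimize $F(h):=\ii(Y\|T(h)U)$ over $h\in\ch$.
\end{problem}

From now on $\alpha=(i,j)$ ranges over the pairs with $Y_{ij}>0$. We work under the following condition, which entails no loss of generality (Remark~\ref{remark:degenerate}).

\begin{cond}\label{cond:nz}
The matrix with entry $U_{i-k,j}$ in row $\alpha=(i,j)$ and column $k$ has no zero row and no zero column.
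\end{cond}

Products, quotients and logarithms of vectors are taken componentwise, $x>0$ means that all components are positive, and $|x|=\sum_kx_k$. Rescale the parameters by putting
\[
c_k=\sum_{i=0}^N\sum_{j=1}^mU_{i-k,j},\qquad x_k=c_kh_k,\qquad a_{\alpha k}=U_{i-k,j}/c_k .
\]
Then $(T(h)U)_\alpha=\ip{a_\alpha}{x}$, and the sum of all entries of $T(h)U$ is $|x|$. So, up to an additive constant, $F(h)$ equals
\[
G(x):=|x|-L(x),\qquad\text{where}\quad L(x):=\sum_\alpha Y_\alpha\log\ip{a_\alpha}{x}.
\]
The function $G:\ch\to(-\infty,\infty]$ is continuous, and the set $\cd$ on which it is finite contains every $x>0$. On $\cd$ the gradient $\nabla L(x)=\sum_\alpha Y_\alpha a_\alpha/\ip{a_\alpha}{x}$ is continuous and has positive components. For $x\in\cd$ we write
\begin{equation}\label{eq:plus}
x^+:=x\,\nabla L(x),\qquad\text{so that}\quad |x^+|=\sum_\alpha Y_\alpha .
\end{equation}
Here are the tangent bounds which express that $L$ is concave in $x$ and convex in $\log x$.

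\begin{lemma}\label{lemma:tangents}
For $x,v,z\in\cd$ and every vector $s>0$,
\begin{align}
L(v)&\le L(x)+\ip{\nabla L(x)}{v-x},\label{eq:upper}\\
L(zs)&\ge L(z)+\ip{z^+}{\log s}.\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
By concavity of the logarithm,
\[
\log\frac{\ip{a_\alpha}{v}}{\ip{a_\alpha}{x}}\le\frac{\ip{a_\alpha}{v-x}}{\ip{a_\alpha}{x}},
\qquad
\log\frac{\ip{a_\alpha}{zs}}{\ip{a_\alpha}{z}}\ge\sum_k\frac{a_{\alpha k}z_k}{\ip{a_\alpha}{z}}\log s_k .
\]
Multiply by $Y_\alpha$ and sum over $\alpha$.
\end{proof}

\section{The algorithm}\label{section:algorithm}

The following is Algorithm~3.1 of \cite{fs2018}.

\begin{algorithm}\label{algorithm:h}
Choose $h^0>0$. For $t\ge0$ and $k=0,\ldots,q$, put
\begin{equation}\label{eq:rec}
h^{t+1}_k=\frac{h^t_k}{c_k}\sum_{j=1}^m\sum_{i=k}^N\frac{Y_{ij}U_{i-k,j}}{(T(h^t)U)_{ij}}.
\end{equation}
\end{algorithm}

In the variables $x^t_k=c_kh^t_k$ the recursion reads $x^{t+1}=(x^t)^+$. In particular $x^t>0$ for all $t$, and by \eqref{eq:plus} the sequence $(x^t)$ is bounded.

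\begin{remark}\label{remark:degenerate}
Arbitrary nonnegative data reduce to Condition~\ref{cond:nz}. If row $\alpha$ is zero, then $F\equiv\infty$ and only convergence has to be shown. That row contributes $0/0=0$ to \eqref{eq:rec}, so we may replace $Y_\alpha$ by $0$. If column $k$ is zero, then $h^t_k=0$ for $t\ge1$ (when $c_k=0$, the update is read as $0/0=0$). This value is optimal, since $h_k$ enters $F$ only through the term $c_kh_k$. Moreover $h_k$ does not affect the other updates. We may therefore omit this component, as the proof makes no use of the convolution structure of the $a_\alpha$. If no component remains, there is nothing to prove.
\end{remark}

\begin{lemma}\label{lemma:key}
For every $x>0$ and every $z\in\cd$,
\begin{equation}\label{eq:key}
G(x)-G(z)\le\ii(z^+\|x)-\ii(z^+\|x^+).
\end{equation}
\end{lemma}

\begin{proof}
Let $r=\nabla L(x)=x^+/x$. At the point $z/r\in\cd$, the bounds \eqref{eq:lower} and \eqref{eq:upper} read
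\begin{equation}\label{eq:line}
L(z)-\ip{z^+}{\log r}\;\le\;L(z/r)\;\le\;L(x)+|z|-|x^+|.
\end{equation}
Thus $G(x)-G(z)\le\ip{z^+}{\log r}+|x|-|x^+|$, which is \eqref{eq:key}.
\end{proof}

\begin{theorem}\label{thm:limit}
For all nonnegative $U,Y$ and every $h^0>0$, the iterates of Algorithm~\ref{algorithm:h} converge to a solution of Problem~\ref{problem:min}.
\end{theorem}

\begin{proof}
Let $K$ be the closure of $\{x^t:t\ge0\}$, and let $z$ minimize $G$ on this compact set. Then $G(z)\le G(x^t)<\infty$ for all $t$, so $\ii(z^+\|x^t)$ is nonincreasing by Lemma~\ref{lemma:key}. The map $x\mapsto x^+$ sends iterates to iterates and is continuous at $z$, so $z^+\in K$. By \eqref{eq:top}, the infimum of $\ii(z^+\|x^t)$, which is its limit, is therefore zero. Hence $x^t\to x^\infty:=z^+$.

Suppose that $G(v)<G(x^\infty)$ for some $v\in\ch$. Then $v\in\cd$, and there is an $\varepsilon>0$ with $G(x^t)-G(v)\ge\varepsilon$ for all large $t$. By Lemma~\ref{lemma:key}, the finite nonnegative numbers $\ii(v^+\|x^t)$ eventually drop by at least $\varepsilon$ at every step, which is impossible. So $x^\infty$ minimizes $G$, and $h^t=x^t/c$ converges to a minimizer of $F$.
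\end{proof}

The proof is now complete. We add two remarks on what else it gives, and an example.

\begin{remark}
The facts that precede convergence in earlier proofs can be read off afterwards. The limit is a fixed point, by continuity. Lemma~\ref{lemma:key} with $z=x^t$ and $x=x^{t+1}$ gives the descent property
\[
F(h^{t+1})-F(h^t)\le-\ii(x^{t+1}\|x^{t+2})\le0 .
\]
Summing \eqref{eq:key} along the iterates with $z=x^\infty$ then gives the known rate (see \cite[Theorem~1]{zhao})
\[
F(h^t)-\min F\le\frac{\ii(x^\infty\|x^0)}{t+1}.
\]
If the two bounds are compared at $z^+/r$ instead of $z/r$, the left side of \eqref{eq:key} gains the term $\ii(z^+\|z)$. This is the full inequality (11.6) of \cite{byrnelee}.
\end{remark}

\begin{remark}
Apart from continuity, and the positivity and boundedness of the iterates, only the two tangent bounds were used. For instance, let $P$ be a polynomial with nonnegative coefficients that depends on every variable, and suppose that $L=\log P$ is concave on the open orthant. Then \eqref{eq:upper} holds by concavity, \eqref{eq:lower} is Jensen's inequality over the monomials of $P$, and $|x^+|\le\deg P$. So the iterates of $x\mapsto x\,\nabla\log P(x)$, started at any $x^0>0$, converge to a minimizer of $|x|-\log P(x)$. The polynomial need not be homogeneous or a product of linear forms.
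\end{remark}

\begin{example}
Let $m=1$, $N=2$, $q=1$, $U=(1,2,3)^\top$ and $Y=(0,1,0)^\top$. With $\sigma=2h_0+h_1$ one finds $F(h)=3\sigma-\log\sigma-1$, so the minimizers fill the segment $\sigma=1/3$. The algorithm reaches $h^0/(6h^0_0+3h^0_1)$ in one step and stays there. Theorem~\ref{thm:limit} thus includes cases in which the strict convexity condition of \cite[Condition~2.2]{fs2018} fails and the limit depends on $h^0$.
\end{example}

\section{Conclusions}

We proved the convergence theorem of \cite{fs2018} for all nonnegative data, using only concavity of the logarithm and compactness. The two tangent bounds, compared at $z/\nabla L(x)$, give the one inequality that is needed. At the best point in the closure of the trajectory it shows that the iterates converge, and at an arbitrary point it shows that their limit is optimal.

\end{document}
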